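\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\operatorname{Regret}}

\title{A Short Proof of Logarithmic Regret for Bidding\\ with Dynamic Values and Aggregated Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bidder in repeated second-price auctions whose value is a function of the time since her last win. She knows neither this function nor the law of the competing bids, and she sees her rewards only as one total per episode. For piecewise linear primitives, Heymann and Sakhi showed that a confidence bounds algorithm has regret $\widetilde{\mathcal O}(\log N)$ over $N$ episodes. We give a short, self-contained proof of this theorem, for the same algorithm and the same estimators. The proof does not use optimism. The confidence bonus serves only to force a warm start, after which the policies stay close to the optimal one and collect enough data by themselves. The tools are the Bellman contraction, a factorization of the likelihood and one martingale moment inequality.
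\end{abstract}

\section{Introduction}

\subsection{Dynamic values}

An advertiser who has just shown an ad to a user gains little from showing another at once. Her value is \emph{dynamic}: it falls after each win and then recovers. A win therefore has a cost beyond its price, and truthful bidding is in general not optimal, even in a second-price auction. The optimal bid depends on the recovery curve $k$ and on the distribution function $q$ of the price to beat~\cite{hgc}.

Heymann and Sakhi~\cite{hs} study the case where both are unknown. Their Confidence Bounds Algorithm estimates $k$ by least squares and $q$ by maximum likelihood. It shifts the first estimate up and the second down, and plays the policy that is optimal for the shifted pair. Their main result~\cite[Theorem~5.7]{hs} is that, for piecewise linear $k$ and $q$, its regret is $\widetilde{\mathcal O}(\log N)$ with high probability. The rate behind this notation is $\log N\log\log N$.

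Their proof is by optimism. A differential equation for the optimal bid shows that the largest bid is monotone in $k$ and $q$. So the algorithm bids high enough to keep learning, provided that the shifts dominate the estimation errors in every episode. To secure this, the proof uses a self-normalized inequality, two matrix Chernoff bounds, a perturbation analysis of the Hessian of the log-likelihood, and a finite-time law of the iterated logarithm.

\subsection{Contributions}

We prove the same theorem (Theorem~\ref{th:main}) without any of these steps. Three observations replace them.

First, \emph{the optimal policy explores by itself}. It always bids at least a fixed fraction of the value. Every policy that does not bid much less therefore gathers information at a constant rate on all the parameters that matter.

Second, \emph{the shifts need not dominate the errors}. While the shift is at least $1$, say for $n_0$ episodes, the algorithm bids the maximal value. The shift is small after $Rn_0$ episodes, where $R$ does not depend on $n_0$. Whatever happens in between, a fraction $1/R$ of the episodes played by then is informative. If $n_0$ is large, the next policy is then close to optimal, hence informative, and so on by induction.

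Third, \emph{the likelihood factorizes}. In hazard coordinates, estimating $q$ amounts to one scalar concave problem for each cell of the price grid.

The statement we obtain is slightly stronger than the original. The analysis in~\cite[Appendix~C]{hs} assumes a deterministic cap on the number of auctions per episode, whereas we allow untruncated Poisson arrivals. The argument also shows that a smaller bonus removes the factor $\log\log N$ (Remark~\ref{rem:loglog}).

\section{Related Work}

Learning to bid in second-price auctions with a static value is studied in~\cite{weed,achddou}. The dynamic value model and its Bellman equation come from~\cite{hgc}. Values that are concave in the time since the last win also appear in~\cite{fikioris}, under a budget constraint, and richer dynamics are simulated in~\cite{patard}. The learning problem, the estimators and the algorithm considered here are those of~\cite{hs}, and we know of no other proof of their theorem. We keep two ideas from that paper: the loss of a policy is quadratic in its distance to the optimum, and a large bonus forces maximal bids at the start.

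The route from a quadratic loss and a self-exploring optimal policy to logarithmic regret is known for greedy algorithms, in dynamic pricing~\cite{broder} and in continuous-time control~\cite{basei,szpruch}. A recent version with a warm-up phase, for linear-quadratic control, is in~\cite{vignola}. Our contribution is to show that the auction problem has this structure and that the bonus of~\cite{hs} supplies the warm-up. The contraction arguments are standard in dynamic programming~\cite{blackwell}. Writing a censored likelihood in terms of hazards is the classical device of Kaplan and Meier~\cite{km}.

\section{Setting}

\subsection{Dynamic values}

An episode lasts an exponential time of rate $\gamma$, during which auctions arrive as an independent Poisson process of rate $\mu$. Both rates are known. The prices to beat are i.i.d.\ with distribution function $q$, independently of the rest. The \emph{age} $\tau$ is the time since the last win, or since the start of the episode if there has been none. A policy is a measurable map $\pi:\R_+\to[0,1]$. An auction at age $\tau$ with price $P$ is won if $P<\pi(\tau)$. The bidder then pays $P$ and receives $k(\tau)$ plus noise, and the age returns to $0$. Given the past episodes and the times and prices of the current one, the noise terms are independent, centered and $\sigma$-sub-Gaussian. The bidder observes the auction times, her wins and payments, and the total reward of the episode. We write $V_\pi(\tau)$ for the expected payoff of $\pi$ from age $\tau$.

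Set
\[
\rho=\frac{\mu}{\mu+\gamma},\qquad H=\frac{\rho}{1-\rho}=\frac\mu\gamma .
\]
An episode is then a sequence of events separated by independent $\mathrm{Exp}(\mu+\gamma)$ gaps. Independently, each event is an auction with probability $\rho$ and ends the episode otherwise. In particular, the number of auctions is geometric with mean $H$.

\subsection{Preliminaries and theoretical solution}

Call $(k,q)$ \emph{admissible} if $k:\R_+\to[0,1]$ is nondecreasing and $q:[0,1]\to[0,1]$ is continuous and nondecreasing with $q(0)=0$. Prices above $1$ are never beaten, so we place the remaining mass $1-q(1)$ at the price $2$. Let $P$ have this law, let $\xi\sim\mathrm{Exp}(\mu+\gamma)$ be independent of $P$, and write $\tau'=\tau+\xi$. The function $f(v)=\E(v-P)_+$ is $1$-Lipschitz and equals $\int_0^vq$ on $[0,1]$. The Bellman operator acts on bounded measurable functions by
\begin{equation}\label{eq:bellman}
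\begin{aligned}
(TV)(\tau)&=\rho\,\E\max\bigl\{V(\tau'),\;k(\tau')+V(0)-P\bigr\}\\
&=\rho\,\E\bigl[V(\tau')+f\bigl(k(\tau')+V(0)-V(\tau')\bigr)\bigr].
\end{aligned}
\end{equation}

\begin{lemma}[{Bellman equation, after~\cite[Lemma~2]{hgc}}]\label{lem:bellman}
For an admissible pair, $T$ is a $\rho$-contraction in the supremum norm. Its fixed point $V$ is nondecreasing and equals $\sup_\pi V_\pi$. The supremum is attained by
\[
\mathcal S(k,q)=\bigl(k+V(0)-V\bigr)_+ .
\]
\end{lemma}
\noindent\textbf{Proof:} Appendix~\ref{app:control}.

\medskip
This is the policy returned by the solver in~\cite[Theorem~3.3]{hs}.

\section{Learning tools}

Stars refer to the true primitives $(k^\star,q^\star)$, so that $\pi^\star=\mathcal S(k^\star,q^\star)$. From now on, $V_\pi$ is computed in the true environment. The bidder chooses $\pi_n$ from the data of the first $n-1$ episodes, and
\[
\Reg(N)=\sum_{n=1}^N\bigl(V^\star(0)-V_{\pi_n}(0)\bigr).
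\]

\subsection{Further assumptions and notation}\label{sec:assumptions}

Two grids $0=t_0<\dots<t_d$ and $0=b_0<\dots<b_J=1$ are known. Let $\phi(\tau)=(t_i\wedge\tau-t_{i-1}\wedge\tau)_{1\le i\le d}$, and call $(b_{i-1},b_i]$ \emph{cell} $i$. We make the following assumptions, all taken from~\cite[Section~4 and Appendices~C--E]{hs}.
\begin{itemize}
\item $k^\star=\langle a^\star,\phi\rangle$ with $a^\star$ in the cone $\mathcal C=\{a_1\ge\dots\ge a_d\ge0\}$. The maximal value $k^\star(\infty)\le1$ is known.
\item $q^\star$ is continuous and has a constant slope in $(0,c_{\max}]$ on each cell, with $q^\star(0)=0$ and $q^\star(1)<1$.
\end{itemize}
If $k^\star\equiv0$, the algorithm bids $0$ and has no regret. We exclude this case, so that $k^\star(\tau)>0$ for $\tau>0$.

Let $\beta=\sup\pi^\star$, and call cell $i$ \emph{relevant} if $b_{i-1}<\beta$. Let $\F_m$ be the $\sigma$-field of the first $m$ episodes and $L_m$ the number of auctions in episode $m$. We write $|\cdot|$ for the Euclidean norm (Frobenius, for matrices) and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. \emph{Constants} depend only on $k^\star,q^\star,\mu,\gamma,\sigma$, the grids and the ridge parameter below. The constant $C$ may change from line to line.

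\subsection{Stability of the solver}

\begin{lemma}[The optimal bid is positive]\label{lem:positive}
We have $\pi^\star=k^\star+V^\star(0)-V^\star$. This function is continuous, and $(1-\rho)k^\star\le\pi^\star\le k^\star$.
\end{lemma}

\begin{proposition}[Stability]\label{prop:stability}
Let $A=1+2H$. For every admissible pair $(k,q)$ and every policy $\pi$,
\begin{align}
\|\mathcal S(k,q)-\pi^\star\|_\infty&\le A\Bigl(\|k-k^\star\|_\infty+\sup_{[0,\beta]}|q-q^\star|\Bigr),\label{eq:lip}\\
V^\star(0)-V_\pi(0)&\le Hc_{\max}\,\|\pi-\pi^\star\|_\infty^2 .\label{eq:quad}
\end{align}
\end{proposition}
\noindent\textbf{Proofs:} Appendix~\ref{app:control}.

\medskip
Proposition~\ref{prop:stability} is a version of~\cite[Proposition~5.3]{hs} with no smallness condition. It also takes the place of the extension invariance theorem of that paper, which corresponds to zero error.

\subsection{Plug-in estimator for $k$}

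Let $z_m$ be the sum of $\phi(\tau)$ over the ages of the wins of episode $m$. The total reward of that episode is $v_m=\langle a^\star,z_m\rangle+e_m$, where $e_m$ is the sum of the noise terms. After $n$ episodes, let $\bar a$ solve
\[
(G_n+\lambda_0I)\,\bar a=\sum_{m\le n}z_mv_m,\qquad G_n=\sum_{m\le n}z_mz_m^\top .
\]
The ridge parameter $\lambda_0\ge0$ is arbitrary, which covers both versions used in~\cite{hs}. The estimator is $\hat k_n=\langle\hat a,\phi\rangle$, where $\hat a$ is the Euclidean projection of $\bar a$ on $\mathcal C$. Here and below, any measurable rule may select among multiple solutions.

\begin{proposition}[Error on $k$]\label{prop:k}
If $G_n\succeq uI$ with $u>0$, then
\[
\|\hat k_n-k^\star\|_\infty\le\frac Cu\Bigl(1+\Bigl|\sum_{m\le n}z_me_m\Bigr|\Bigr).
\]
\end{proposition}
\noindent\textbf{Proof:} Appendix~\ref{app:estimators}.

\subsection{Plug-in estimator for $q$}

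Let $\mathcal Q$ be the set of continuous nondecreasing maps $q:[0,1]\to[0,1]$ that vanish at $0$ and are affine on each cell. An auction won at price $P$ has likelihood $q'(P)$, and an auction lost with bid $b$ has likelihood $1-q(b)$. The estimator $\hat q_n$ maximizes over $\mathcal Q$ the product of these terms over the first $n$ episodes. Let $w_{m,i}$ be the number of auctions of episode $m$ won at a price in cell $i$, and let $W_{n,i}=\sum_{m\le n}w_{m,i}$.

\begin{proposition}[Error on $q$]\label{prop:q}
There are $\F_m$-measurable vectors $g_m\in\R^J$, with $\E[g_m\mid\F_{m-1}]=0$ and $|g_m|\le CL_m$, such that the following holds. If $W_{n,i}\ge u>0$ for every relevant cell $i$, then
\[
\sup_{[0,\beta]}|\hat q_n-q^\star|\le\frac Cu\Bigl|\sum_{m\le n}g_m\Bigr| .
\]
\end{proposition}
\noindent\textbf{Proof:} Appendix~\ref{app:estimators}.

\section{Learning algorithm}

Given deterministic bonuses $s_n\ge0$, play in episode $n$ the policy
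\begin{equation}\label{eq:algo}
\pi_n=\mathcal S\Bigl(\min\bigl(\hat k_{n-1}+s_n,\;k^\star(\infty)\bigr),\ \max\bigl(\hat q_{n-1}-s_n,\;0\bigr)\Bigr).
\end{equation}
The pair passed to $\mathcal S$ is always admissible. The Confidence Bounds Algorithm of~\cite{hs}, with parameters $\lambda_k=\lambda_q=\lambda$, is the case\footnote{Writing $n\vee16$ for $n$ inside the logarithm gives the formula a meaning for $n=1,2$. For $\lambda\ge6$ it changes no other policy, since both versions of the bonus exceed $1$ when $3\le n<16$.}
\begin{equation}\label{eq:bonus}
s_n=\lambda\sqrt{\log\log(n\vee16)/n}.
\end{equation}

\subsection{Regret after a warm start}

\begin{lemma}[Self-exploration]\label{lem:explore}
There are constants $\epsilon_0,\kappa>0$ such that, whenever $\pi_m\ge\pi^\star-\epsilon_0$ at all ages,
\[
\E[z_mz_m^\top\mid\F_{m-1}]\succeq2\kappa I
\qquad\text{and}\qquad
\E[w_{m,i}\mid\F_{m-1}]\ge2\kappa\quad\text{for every relevant cell }i .
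\]
\end{lemma}
\noindent\textbf{Proof:} Appendix~\ref{app:algo}.

\medskip
We call episode $m$ \emph{informative} if $\pi_m\ge\pi^\star-\epsilon_0$. All the randomness that matters is gathered in one martingale:
\[
X_m=(z_mz_m^\top,\;w_m,\;z_me_m,\;g_m),\qquad
M_n=\sum_{m\le n}\bigl(X_m-\E[X_m\mid\F_{m-1}]\bigr),\qquad
\zeta_n=\frac{1+|M_n|}{n}.
\]
The next statement is the core of the proof. It holds path by path.

\begin{proposition}[Warm start]\label{prop:warm}
There are constants $\epsilon_1,C>0$ with the following property. Suppose that, for some integer $n_0\ge1$,
\begin{equation}\label{eq:schedule}
s_n\ge1\quad\text{for }n\le n_0,\qquad s_n\le(2n_0/n)^{1/4}\quad\text{for }n>n_0 .
\end{equation}
If $\zeta_n\le\epsilon_1$ for all $n>n_0$, then $\Reg(N)\le C\sum_{n\le N}(s_n^2+\zeta_n^2)$ for all $N$.
\end{proposition}
\noindent\textbf{Proof:} Appendix~\ref{app:algo}.

\begin{lemma}[Concentration]\label{lem:conc}
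There are constants $C_0,C\ge1$ with the following property. Let $\delta\in(0,1)$, $p=2+\log(1/\delta)$ and $n_0\ge C_0p^5$. For any learning rule, with probability at least $1-\delta$,
\[
\zeta_n\le\epsilon_1\quad\text{for all }n>n_0,
\qquad
\sum_{n\le N}\zeta_n^2\le Cp^5\log N\log\log N\quad\text{for all }N\ge16 .
\]
For a single $N$ fixed in advance, the factor $\log\log N$ can be omitted.
\end{lemma}
\noindent\textbf{Proof:} Appendix~\ref{app:conc}.

\subsection{The Confidence Bounds Algorithm}

\begin{theorem}[{Confidence Bounds Algorithm, \cite[Theorem~5.7]{hs}}]\label{th:main}
Under the assumptions of Section~\ref{sec:assumptions}, let $\delta\in(0,1)$ and let $\lambda>0$ satisfy $\lambda^2\ge2C_0(2+\log(1/\delta))^5$. With probability at least $1-\delta$, the algorithm \eqref{eq:algo}--\eqref{eq:bonus} satisfies
\[
\Reg(N)\le C\lambda^2\log N\log\log N\qquad\text{for all }N\ge16 .
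\]
\end{theorem}

\begin{proof}
The sequence $n^{1/4}s_n$ is decreasing, because $2/\log x<\log\log x$ for $x\ge16$. Hence so is $s_n$. Let $n_0$ be the last index with $s_{n_0}\ge1$. For $n>n_0$ we have $n^{1/4}s_n\le(n_0+1)^{1/4}s_{n_0+1}\le(2n_0)^{1/4}$, so \eqref{eq:schedule} holds. Also $n_0\ge\lfloor\lambda^2\rfloor\ge C_0p^5$. Lemma~\ref{lem:conc} and Proposition~\ref{prop:warm} now give the result, since $p^5\le\lambda^2$ and $\sum_{n\le N}s_n^2\le2\lambda^2\log N\log\log N$.
\end{proof}

\begin{remark}\label{rem:loglog}
The bonuses $s_n=\lambda/\sqrt n$ and $s_n=\ind[n\le\lambda^2]$ also satisfy \eqref{eq:schedule}, with $n_0=\lfloor\lambda^2\rfloor$. For either of them, with $\lambda$ as above and any fixed $N\ge16$, the same two statements give $\Reg(N)\le C\lambda^2\log N$ with probability at least $1-\delta$. The second choice uses no bonus at all after the warm start.
\end{remark}

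\section{Limitations and Future Work}

As in~\cite{hs}, the constants and the required size of $\lambda$ depend on the instance. In both analyses they deteriorate when $\beta$ lies just above a breakpoint of $q^\star$. We have not tracked their dependence on the grids, and we do not treat the separate extension to smooth primitives in~\cite[Theorem~5.10]{hs}, where the grids are refined with $N$. It would be interesting to know whether a warm start can replace optimism there too.

\begin{thebibliography}{99}

\bibitem{hgc} B.~Heymann, A.~Gilotte and R.~Chan-Renous. Repeated bidding with dynamic value. In \emph{Web and Internet Economics}, pages 548--563. Springer, 2026. arXiv:2308.01755.

\bibitem{hs} B.~Heymann and O.~Sakhi. Learning to bid in repeated second-price auctions with dynamic values and aggregated feedback. arXiv:2605.28133, 2026.

\bibitem{weed} J.~Weed, V.~Perchet and P.~Rigollet. Online learning in repeated auctions. In \emph{Conference on Learning Theory}, pages 1562--1583, 2016.

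\bibitem{achddou} J.~Achddou, O.~Capp\'e and A.~Garivier. Efficient algorithms for stochastic repeated second-price auctions. In \emph{Algorithmic Learning Theory}, pages 99--150, 2021.

\bibitem{fikioris} G.~Fikioris, R.~Kleinberg, Y.~Kolumbus, R.~Kumar, Y.~Mansour and \'E.~Tardos. Learning in budgeted auctions with spacing objectives. In \emph{ACM Conference on Economics and Computation}, 2025. arXiv:2411.04843.

\bibitem{patard} E.~Patard, C.~Pla, B.~Heymann and P.~Loiseau. DynamAuction: a reinforcement learning environment for repeated auctions with dynamic value. arXiv:2611.14000, 2026.

\bibitem{broder} J.~Broder and P.~Rusmevichientong. Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 60(4):965--980, 2012.

\bibitem{basei} M.~Basei, X.~Guo, A.~Hu and Y.~Zhang. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2006.15316.

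\bibitem{szpruch} L.~Szpruch, T.~Treetanthiploet and Y.~Zhang. Exploration-exploitation trade-off for continuous-time episodic reinforcement learning with linear-convex models. arXiv:2112.10264, 2021.

\bibitem{vignola} L.~Vignola, M.~Zeilinger and B.~D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.

\bibitem{blackwell} D.~Blackwell. Discounted dynamic programming. \emph{Annals of Mathematical Statistics}, 36(1):226--235, 1965.

\bibitem{km} E.~L. Kaplan and P.~Meier. Nonparametric estimation from incomplete observations. \emph{Journal of the American Statistical Association}, 53(282):457--481, 1958.

\bibitem{rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability}, 22:146--163, 2009.

\end{thebibliography}

\appendix

\section*{Appendix Outline}
\begin{itemize}
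\item[A] \hyperref[app:conc]{Concentration lemma}
\item[B] \hyperref[app:control]{Proofs on the theoretical solution}
\item[C] \hyperref[app:estimators]{Proofs for the estimators}
\item[D] \hyperref[app:algo]{Analysis of the algorithm}
\end{itemize}

\section{Concentration lemma}\label{app:conc}

The only result we import is the martingale Marcinkiewicz--Zygmund inequality, in the form of~\cite[Theorem~2.1]{rio}: if $D_1,\dots,D_n$ are real martingale differences in $L^r$ with $r>2$, then
\begin{equation}\label{eq:rio}
\|D_1+\dots+D_n\|_r^2\le(r-1)\sum_{m\le n}\|D_m\|_r^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We have $|X_m|\le C(L_m^2+L_m|e_m|)$. Since $L_m$ is geometric, $\|L_m\|_r\le Cr$ for all $r\ge1$. Given $L_m$, the variable $e_m$ is $\sigma\sqrt{L_m}$-sub-Gaussian, so $\|L_me_m\|_r\le C\sqrt r\,\|L_m^{3/2}\|_r\le Cr^2$. Every coordinate of an increment of $M$ thus has $L^r$ norm at most $Cr^2$. Applying \eqref{eq:rio} to each coordinate with $r=2p$ gives
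\[
\|\zeta_n^2\|_p\le B/n,\qquad B=Cp^5 .
\]

Put $B'=B/\epsilon_1^2$. By Markov's inequality and comparison with an integral,
\[
\Prob(\exists n>n_0:\ \zeta_n>\epsilon_1)\le\sum_{n>n_0}(B'/n)^p\le B'(B'/n_0)^{p-1}\le Cp^5(C/C_0)^{p-1}.
\]
If $C_0$ is large enough, this is at most $e^{-p}$ for all $p\ge2$.

By Minkowski's inequality, $\|\sum_{n\le N}\zeta_n^2\|_p\le2B\log N$ for $N\ge3$. Hence, for $j\ge1$,
\[
\Prob\Bigl(\sum_{n\le N}\zeta_n^2>2eBj\log N\Bigr)\le(ej)^{-p}\le e^{-p}j^{-2}.
\]
For a single $N$, take $j=1$. For all $N$ at once, apply this bound to $N_j=2^{2^j}$ for each $j\ge1$, and note that every $N\ge16$ satisfies $N\le N_j\le N^2$ for some $j\le C\log\log N$. In both cases the total failure probability is at most $3e^{-p}\le\delta$.
\end{proof}

\section{Proofs on the theoretical solution}\label{app:control}

\begin{proof}[Proof of Lemma~\ref{lem:bellman}]
For a policy $\pi$, define $T_\pi$ by replacing the maximum in \eqref{eq:bellman} with its second argument when $P<\pi(\tau')$, and with its first argument otherwise. Both $T$ and $T_\pi$ are monotone $\rho$-contractions. Conditioning on the first event shows that $V_\pi$, which is bounded by $H$, is the fixed point of $T_\pi$.

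Since $T$ preserves nondecreasing functions, its fixed point $V$ is nondecreasing. In particular $\mathcal S(k,q)\le k\le1$, so $\mathcal S(k,q)$ is a policy. Finally, $T_\pi V\le TV=V$, with equality for $\pi=\mathcal S(k,q)$. Iterating $T_\pi$ gives $V_\pi\le V$, with equality for that policy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
Fix $t\ge0$ and let $D=\sup_\tau|V^\star(\tau+t)-V^\star(\tau)|$. As $k^\star$ is concave, nondecreasing and zero at $0$, we have $0\le k^\star(\tau+t)-k^\star(\tau)\le k^\star(t)$. The first line of \eqref{eq:bellman} then gives $D\le\rho\max\{D,k^\star(t)\}$, that is, $D\le\rho k^\star(t)$. So $V^\star$ is continuous and $0\le V^\star(t)-V^\star(0)\le\rho k^\star(t)$. All the claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
The fixed point of any $\rho$-contraction $F$ lies within distance $\|FV^\star-V^\star\|_\infty/(1-\rho)$ of $V^\star$. We use this twice.

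First let $F=T$ be the operator of $(k,q)$, with fixed point $V$, and let $\epsilon$ be the sum in parentheses in \eqref{eq:lip}. By the second line of \eqref{eq:bellman} and Lemma~\ref{lem:positive},
\[
(TV^\star-V^\star)(\tau)=\rho\,\E\bigl[f\bigl(\pi^\star(\tau')+k(\tau')-k^\star(\tau')\bigr)-f^\star\bigl(\pi^\star(\tau')\bigr)\bigr].
\]
This is at most $\rho\epsilon$ in absolute value, because $f$ is $1$-Lipschitz, $\pi^\star$ takes values in $[0,\beta]\subset[0,1]$, and $(f-f^\star)(v)=\int_0^v(q-q^\star)$ there. Hence $\|V-V^\star\|_\infty\le H\epsilon$, and the formula for $\mathcal S$ gives \eqref{eq:lip}.

Next let $F=T_\pi$, in the true environment. Then
\[
(V^\star-T_\pi V^\star)(\tau)=\rho\,\E\bigl[\bigl(\pi^\star(\tau')-P\bigr)\bigl(\ind[P<\pi^\star(\tau')]-\ind[P<\pi(\tau')]\bigr)\bigr].
\]
The integrand vanishes unless $P$ lies between the two bids. This has probability at most $c_{\max}\|\pi-\pi^\star\|_\infty$, and the integrand then lies in $[0,\|\pi-\pi^\star\|_\infty]$. This gives \eqref{eq:quad}.
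\end{proof}

\section{Proofs for the estimators}\label{app:estimators}

\begin{proof}[Proof of Proposition~\ref{prop:k}]
We have $(G_n+\lambda_0I)(\bar a-a^\star)=\sum_{m\le n}z_me_m-\lambda_0a^\star$. Projecting on $\mathcal C$ does not increase the Euclidean distance to $a^\star\in\mathcal C$, and $|\phi|\le t_d$. Therefore
\[
\|\hat k_n-k^\star\|_\infty\le t_d\,|\bar a-a^\star|\le\frac{t_d}{u}\Bigl(\Bigl|\sum_{m\le n}z_me_m\Bigr|+\lambda_0|a^\star|\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:q}]
\emph{Factorization.} Let $x_i(b)=(b_i\wedge b-b_{i-1}\wedge b)/(b_i-b_{i-1})$ be the fraction of cell $i$ that lies below $b$. The formula
\begin{equation}\label{eq:hazard}
1-q(b)=\prod_{i=1}^J\bigl(1-h_ix_i(b)\bigr)
\end{equation}
maps $h\in[0,1]^J$ onto $\mathcal Q$. Here $h_i$ is the hazard $\Prob(P\le b_i\mid P>b_{i-1})$, chosen arbitrarily if the condition has probability zero. Let $h^\star$ and $\hat h$ represent $q^\star$ and $\hat q_n$. Our assumptions give $h^\star\in(0,1)^J$.

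The slope of $q$ on cell $j$ is $h_j\prod_{i<j}(1-h_i)/(b_j-b_{j-1})$. Up to a constant, the log-likelihood of an auction with bid $b$ and price $P$ is therefore the sum over $i$ of
\begin{equation}\label{eq:term}
\begin{cases}
0&\text{if }P\le b_{i-1},\\
\log h_i&\text{if the auction is won at a price in cell }i,\\
\log\bigl(1-h_ix_i(b)\bigr)&\text{otherwise.}
\end{cases}
\end{equation}
(A loss with $P\le b_{i-1}$ has $x_i(b)=0$, and a win in a cell above $i$ has $x_i(b)=1$.) Let $\ell_i(h_i)$ be the sum of \eqref{eq:term} over the auctions of the first $n$ episodes. The variables separate, so $\hat h_i$ maximizes $\ell_i$ on $[0,1]$.

\emph{The score.} Let $g_{m,i}$ be the derivative of \eqref{eq:term} at $h_i^\star$, summed over the auctions of episode $m$. Then $\ell_i'(h_i^\star)=\sum_{m\le n}g_{m,i}$, and $|g_m|\le CL_m$ since $h^\star\in(0,1)^J$. Fix one auction, and condition on $\F_{m-1}$, on all the auction times of the episode and on the earlier prices. This determines $x=x_i(b)$. If $P\le b_{i-1}$, the derivative is zero. Given $P>b_{i-1}$, the second case of \eqref{eq:term} has probability $h_i^\star x$, so the derivative has mean
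\[
h_i^\star x\cdot\frac1{h_i^\star}-(1-h_i^\star x)\cdot\frac{x}{1-h_i^\star x}=0 .
\]
Summing over the auctions gives $\E[g_m\mid\F_{m-1}]=0$.

\emph{The error.} Let $i$ be relevant. Every term of $\ell_i$ is concave, and at least $u$ of them equal $\log h_i$, so $\ell_i''\le-u$ on $(0,1)$. Strictly between $h_i^\star$ and the maximizer $\hat h_i$, the derivative $\ell_i'$ has the sign of $\hat h_i-h_i^\star$. Hence $|\hat h_i-h_i^\star|\le|\ell_i'(h_i^\star)|/u$, even if $\hat h_i$ is an endpoint. For $b\le\beta$, only relevant cells contribute to \eqref{eq:hazard}, and all the factors lie in $[0,1]$. So
\[
|\hat q_n(b)-q^\star(b)|\le\sum_{i\text{ relevant}}|\hat h_i-h_i^\star|\le\frac{\sqrt J}{u}\Bigl|\sum_{m\le n}g_m\Bigr| .\qedhere
\]
\end{proof}

\section{Analysis of the algorithm}\label{app:algo}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
Since $z_mz_m^\top\succeq0$ and $w_{m,i}\ge0$, we may keep only the event that the episode has exactly one auction. This event has probability $\rho(1-\rho)$ and is independent of the age $\xi$ and the price $P$ of that auction. If $\pi_m\ge\pi^\star-\epsilon$, the two conditional expectations are thus at least $\rho(1-\rho)$ times
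\[
\E\bigl[\ind[P<\pi^\star(\xi)-\epsilon]\,\phi(\xi)\phi(\xi)^\top\bigr]
\qquad\text{and}\qquad
\Prob\bigl(b_{i-1}<P\le b_i,\ P<\pi^\star(\xi)-\epsilon\bigr).
\]
Consider $\epsilon=0$, and recall that $\xi$ has a positive density on $\R_+$. The matrix is positive definite, because $q^\star(\pi^\star(t))>0$ for all $t>0$ by Lemma~\ref{lem:positive}, and the coordinates of $\phi$ are continuous and linearly independent. The probability is positive for each relevant cell, because the continuous function $\pi^\star$ exceeds $b_{i-1}$ on an interval and $q^\star$ has positive slopes. Both quantities converge to these values as $\epsilon\downarrow0$, so they remain positive at some $\epsilon=\epsilon_0>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
The vectors $z_me_m$ and $g_m$ are conditionally centered, so their sums are blocks of $M_n$. By Propositions~\ref{prop:k} and~\ref{prop:q}, there is a constant $C_1$ such that
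\begin{equation}\label{eq:error}
\|\hat k_n-k^\star\|_\infty+\sup_{[0,\beta]}|\hat q_n-q^\star|\le C_1n\zeta_n/u
\end{equation}
whenever $G_n\succeq uI$ and $W_{n,i}\ge u>0$ for all relevant $i$. Choose an integer $R\ge2$, and then $\epsilon_1$, such that
\[
2A\,(2/R)^{1/4}\le\frac{\epsilon_0}{2},\qquad
\epsilon_1=\frac\kappa R\,\min\Bigl\{1,\ \frac{\epsilon_0}{2AC_1}\Bigr\}.
\]
Neither depends on $n_0$.

\emph{The first $n_0$ episodes are informative.} When $s_n\ge1$, the solver receives $k\equiv k^\star(\infty)$ and $q\equiv0$. The Bellman value of this pair is $0$, so $\pi_n\equiv k^\star(\infty)\ge\pi^\star$.

\emph{So are all the episodes after $Rn_0$.} We show by induction on $n\ge Rn_0$ that
\begin{equation}\label{eq:induction}
\|\pi_{n+1}-\pi^\star\|_\infty\le A\Bigl(2s_{n+1}+\frac{C_1R}{\kappa}\,\zeta_n\Bigr)\le\epsilon_0 .
\end{equation}
The second inequality holds because $s_{n+1}\le(2/R)^{1/4}$ and $\zeta_n\le\epsilon_1$. For the first, the induction hypothesis says that episodes $Rn_0+1,\dots,n$ are informative; this list is empty when $n=Rn_0$. The number of informative episodes among the first $n$ is therefore at least
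\[
n_0+(n-Rn_0)\ge n/R .
\]
The other episodes make nonnegative contributions to the conditional expectations in Lemma~\ref{lem:explore}. So the smallest eigenvalue of $G_n$, and each relevant $W_{n,i}$, is at least
\[
2\kappa n/R-|M_n|\ge2\kappa n/R-n\epsilon_1\ge\kappa n/R .
\]
Thus \eqref{eq:error} holds with $u=\kappa n/R$. The two shifts in \eqref{eq:algo} add at most $2s_{n+1}$ to this error. The truncations do not increase it, since $k^\star\le k^\star(\infty)$ and $q^\star\ge0$. Now \eqref{eq:lip} gives \eqref{eq:induction}.

\emph{Summation.} By \eqref{eq:quad} and \eqref{eq:induction}, episode $n+1>Rn_0$ has regret at most $C(s_{n+1}^2+\zeta_n^2)$. By \eqref{eq:quad}, each earlier episode has regret at most $Hc_{\max}$. The number of these up to the horizon is
\[
\min(N,Rn_0)\le R\min(N,n_0)\le R\sum_{n\le N}s_n^2 .
\]
Adding the two contributions proves the proposition.
\end{proof}

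\end{document}
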